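Claude

*Autonomous unpublished manuscript*

UDC 519.85

MATHEMATICS

# ON THE REGULARIZATION OF A CONVEX EXTREMAL PROBLEM WITHOUT GRADIENTS AND WITH ONE GRADIENT

**Abstract.** A continuous convex functional on a separable Hilbert space is to be minimized over a bounded closed convex set, using only its exact values. We prove that a method converging to a solution for every such functional exists if and only if the set is compact. For noncompact sets we find the best limiting error exactly. The lower bounds cover adaptive randomized methods and hold already for quadratic functionals. For injective Hilbert–Schmidt equations $Au=b$ with no prior bound on the solution, no method that applies only $A$ always converges, even weakly. On the other hand, for convex polynomial functionals attaining their minimum, the values and the norm of the gradient at one random point suffice for almost sure strong convergence to the solution of least norm.

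## 1°. Statement of the problem. Idea of the proofs

Let $H$ be a real separable infinite-dimensional Hilbert space, $U\subseteq H$ a closed convex set containing zero, and $J$ a continuous convex functional on $H$. Write $J^*$ for its infimum on $U$, $U^*$ for the set of minimizers, and $u^*_{\min}$ for the minimizer of least norm. To obtain a minimizing sequence, it is enough to evaluate $J$ along a dense sequence and keep the best point. Regularization asks for more: the sequence must converge to a solution.

The methods of Tikhonov $^{(1)}$ and of Budak, Vignoli and Gaponenko $^{(2)}$ achieve this when auxiliary problems can be solved with a *guaranteed* accuracy. In $^{(2)}$ that guarantee is a hypothesis, which is then supplied by means of the gradient. Regularized projection methods likewise use a known bound on the discretization error $^{(3)}$. Seidman $^{(4)}$ showed that one particular method, least-squares projection, can diverge with exact data. Bakushinskii's impossibility theorem $^{(5)}$ covers all methods, but concerns an unknown noise level. More recent work treats derivative-free methods in Hilbert space under additional assumptions $^{(6)}$, the recovery of an operator without its adjoint $^{(7)}$, and the cost of using values instead of subgradients in finite dimension $^{(8)}$. To our knowledge, it has not been decided whether some method can regularize every convex problem from values alone.

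We obtain three results.

1. For bounded $U$, such a method exists exactly when $U$ is compact. Otherwise the best guaranteed limiting distance to $U^*$ is half the Hausdorff measure of noncompactness of $U$. The best way to approach $u^*_{\min}$ is then to divide a minimizing sequence by two (Theorem 1).
2. For injective Hilbert–Schmidt equations and $U=H$, every method that avoids the adjoint operator fails on some equation, even in the weak topology. So does every deterministic method that applies the adjoint a bounded number of times (Theorem 2).
3. For convex polynomial functionals with $U^*\ne\emptyset$, and in particular for these equations, one gradient at a random point restores strong convergence with probability one (Theorem 3).

The lower bounds rest on one observation. A small change of the operator along a weakly null sequence turns a point near an approximate solution into an exact solution, and finitely many evaluations hardly notice it. Baire's theorem lets us repeat this infinitely often. (The link between regularizability and Baire classes goes back to Vinokurov $^{(9)}$.) The difficulty is that a method with exact data can react to arbitrarily small changes. We overcome it by a Gaussian mixing of the equation that preserves its solutions.

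## 2°. Basic definitions and lemmas

Fix an orthonormal basis $e_1,e_2,\dots$ of $H$. Let $P_n$ be the orthogonal projection onto the span of the first $n$ vectors, and let $Q_n=I-P_n$. Let $\mathcal L$ be the space of Hilbert–Schmidt operators $H\to\ell_2$, with the Hilbert–Schmidt norm.

For $A\in\mathcal L$ and $p\in U$, the *equation* $E=[A,p]$ is $Au=b$, where $b=Ap$. Its functional is $J(u)=\|Au-b\|^2$, so $J^*=0$ is known in advance. We call $E$ *injective* if $A$ is. We say that $E_l\to E$ *pointwise* if $A_lx-b_l\to Ax-b$ for every $x\in H$.

A *value method* chooses points $x_1,x_2,\dots\in H$, learns the exact numbers $J(x_n)$, and outputs $u_n\in H$ after the $n$-th answer. Each choice is an arbitrary measurable function of the answers already received and of a random seed. The method may depend on $U$. A method that asks finitely many questions between outputs fits this definition by repeating its last output.

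A *residual method* is defined in the same way for equations, but learns the whole vector $r_n=Ax_n-b$. On equations, every value method is a residual method. So are the Ritz and Galerkin methods on adaptively chosen finite-dimensional subspaces, with any regularization computed from their data.

Fix numbers $\sigma_i>0$ with $\sum\sigma_i^2<\infty$, containing arbitrarily long blocks of equal terms. Given $E=[A,p]$, take independent centered Gaussian vectors $a_i\in H$ with covariance $A^*A$, and put

$$\tilde Au=\big(\sigma_i\langle a_i,u\rangle\big)_{i\ge1},\qquad \tilde E=[\tilde A,p].$$

Almost surely $\tilde A\in\mathcal L$, and the $a_i$ form a dense subset of $(\ker A)^\perp$. Thus $\ker\tilde A=\ker A$, and $\tilde E$ has the same solutions as $E$. The law of $\tilde E$ depends measurably on $E$, since $a_i$ can be realized as a series in the rows of $A$ with standard normal coefficients.

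Given residuals $r_1,r_2,\dots$, apply the Gram–Schmidt process and write $r_j=\sum_{k\le j}L_{jk}f_k$ with $L_{jj}\ge0$. If $r_j$ depends linearly on its predecessors, set $f_j$ and the $j$-th column of $L$ equal to zero. The matrix $L$ is determined by the scalar products $\langle r_j,r_k\rangle$.

**Lemma 1.** *Run a residual method on $\tilde E$. Let $x_j$ be its points, and form $L$ from the original residuals $r_j=Ax_j-b$. Then the answers it receives are*

$$\tilde r_j=\sum_{k\le j}L_{jk}\zeta_k .\tag{1}$$

*Here the $\zeta_k$ are independent of one another and of the seed, and each is distributed as $(\sigma_ig_i)_{i\geq1}$ with independent standard normal $g_i$.*

*Proof.* Condition on the seed and the first $j-1$ answers. The conditional law of $(a_i)$ is the Gaussian law obtained by prescribing the numbers $\langle a_i,x_k-p\rangle$, $k<j$, as if the $x_k$ had been fixed beforehand. This standard fact (see $^{(10)}$) follows by induction, because each point is determined by the preceding data.

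If $f_j\ne0$, write $f_j=Aw_j$, where $w_j$ is the linear combination of $x_1-p,\dots,x_j-p$ given by the Gram–Schmidt process, and put $\zeta_j=\tilde Aw_j$. For fixed points, $\langle a_i,w_j\rangle$ has variance $1$, and its covariance with $\langle a_i,x_k-p\rangle$ is $\langle f_j,r_k\rangle=0$ for $k<j$. Hence $\zeta_j$ has the stated law conditionally on the past. If $f_j=0$, take an auxiliary independent $\zeta_j$. Formula (1) holds because $\ker\tilde A=\ker A$. ∎

**Lemma 2.** *For every residual method $M$ there are probability laws $\Pi_E$ on sequences $(u_n)$, one for each equation $E$, and a countable union $Z$ of finite-dimensional affine subspaces of $H$, with the following properties.*

*a) $\Pi_E$ is a mixture of the output laws of $M$ on equations having the same kernel and the same solutions as $E$.*

*b) Let $\delta_n(E,F)$ be the total variation distance between the laws of $(u_1,\dots,u_n)$ under $\Pi_E$ and $\Pi_F$. If $F=[A,p]$ is injective, $p\notin Z$, and $E_l\to F$ pointwise, then $\delta_n(E_l,F)\to0$ for every $n$.*

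*Proof.* We may assume that the points chosen by $M$ are affinely independent. Indeed, the residual at an affine combination of earlier points is already known, and $M$ can instead query the first $e_i$ outside their affine hull.

Let $M'$ be the method that generates its own vectors $\zeta_k$ and passes the answers (1) to $M$. It uses only scalar products of residuals. By Lemma 1, its output law on $E$ is that of $M$ on $\tilde E$. Define $\Pi_E$ as the output law of $M'$ on $\tilde E$. The equation has thus been mixed twice, and a) holds.

In its first $n$ steps on $\tilde E$, the method $M'$ observes the symmetric matrix $G=(\langle\tilde r_j,\tilde r_k\rangle)_{j,k\le n}$. Lemma 1, applied now to $M'$, gives

$$G=LWL^{T},$$

where $W$ is independent of the seed $\omega$ of $M'$ and is distributed as $(\langle\zeta_j,\zeta_k\rangle)_{j,k\le n}$. A block of $n+2$ equal numbers $\sigma_i$ contributes to $W$ an independent Wishart summand whose density is bounded and continuous on the space of symmetric matrices. Therefore $W$ has a continuous density $\varphi$.

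Fix $\omega$, and extend the rules of $M'$ measurably to all symmetric matrices. The point $x_j$ is a function of the leading block $G_{j-1}$ of order $j-1$, and this function does not depend on $E$. Let $\Omega_E$ be the set of those $G$ for which $Ax_1-b,\dots,Ax_n-b$ are linearly independent. On $\Omega_E$ the observed matrix has the density

$$\pi_E(\omega,G)=\varphi\big(L^{-1}GL^{-T}\big)(\det L)^{-n-1},\qquad L=L_E(\omega,G).\tag{2}$$

To see this, fix the leading block of $W$ of order $j-1$. This fixes the first $j$ rows of $L$. The map $(W_{j1},\dots,W_{jj})\mapsto(G_{j1},\dots,G_{jj})$ is then affine and triangular, with determinant $\prod_{k\le j}L_{jj}L_{kk}$. Making these substitutions one row at a time, by Tonelli's theorem, gives (2). Put $\pi_E=0$ outside $\Omega_E$.

We now define $Z$. On the pairs $(\omega,G_{j-1})$ take a probability measure equivalent to the product of the law of $\omega$ and Lebesgue measure. Let $X_j$ be the affine hull of $x_1,\dots,x_j$. Suppose that each of $N$ affinely independent points lies in $X_j$ with probability greater than $1/k$. At most $j$ of them lie in $X_j$ at once, so $N<jk$. Hence all points with this property lie in one finite-dimensional affine subspace. Let $Z$ be the union of these subspaces over $j$ and $k$.

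Let $F=[A,p]$ be injective, with $p\notin Z$. If $r_1,\dots,r_{j-1}$ are almost surely linearly independent, then $G_{j-1}$ has a density by (2). So $p\notin X_j$ almost surely. The vectors $x_1-p,\dots,x_j-p$ are then linearly independent, and so are $r_1,\dots,r_j$. By induction, $\pi_F$ has total integral $1$.

Finally, let $E_l\to F$ pointwise. Each $G\in\Omega_F$ belongs to $\Omega_{E_l}$ for large $l$, and $\pi_{E_l}(\omega,G)\to\pi_F(\omega,G)$ by (2). By dominated convergence, the integral of $\min(\pi_{E_l},\pi_F)$ tends to $1$. Thus the laws of $(\omega,G)$ converge in total variation. Since $u_1,\dots,u_n$ are functions of $(\omega,G)$, b) follows. ∎

Once $M$ is fixed, we call $[A,p]$ *regular* if $A$ is injective and $p\notin Z$.

The injective operators form a dense $G_\delta$ in $\mathcal L$. For density, add to $AP_n$ a small injective operator whose range is orthogonal to that of $AP_n$. The noninjective operators are the union over $i,k$ of the sets

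$$\{A:\ Au=0\text{ for some }u\text{ with }\|u\|\le1,\ \langle u,e_i\rangle\ge1/k\},$$

which are closed by weak compactness of the ball. If $U$ is infinite-dimensional, then $U\setminus Z$ is dense in $U$ by Baire's theorem. In that case the regular equations are dense in $\mathcal L\times U$.

For the next lemma, fix a sequence $h_m\rightharpoonup0$ with $\|h_m\|\to\kappa>0$, points $z^1,\dots,z^d\in H$, a number $\varepsilon>0$, and numbers $s_k\ge0$. Put

$$\mathcal T=\Big\{t\in\ell_1:\ t_l\ge0,\ \sum_l t_l<\varepsilon\Big\},\qquad y^j(t)=z^j+\sum_lt_lh_l .$$

Assume that $y^j(t)$ and $y^j(t)+s_kh_m$ belong to $U$ for all $j,k,m$ and all $t\in\mathcal T$.

**Lemma 3.** *Let $\mathcal D$ be a set of regular equations that is dense in $\mathcal L\times U$. Let a positive integer $n_k(F)$ be given for each $F\in\mathcal D$ and $k\ge1$. Then there is an equation $E$ with solutions $y^j=y^j(t^j)$, $t^j\in\mathcal T$, $j=1,\dots,d$, and with the following property. For all $j$ and $k$, there are $F=[A',p]\in\mathcal D$ and $m\ge k$ such that*

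$$\|p-y^j-s_kh_m\|<1/k,\qquad \delta_{n_k(F)}(E,F)<1/k.\tag{3}$$

*If $d=1$, then $E$ can be chosen regular, with its operator in any prescribed open ball of $\mathcal L$.*

*Proof.* Let $\mathcal B$ be the prescribed ball, or the open unit ball if none is prescribed. Consider

$$\mathcal X=\{(A,t^1,\dots,t^d)\in\mathcal B\times\mathcal T^d:\ Ay^1(t^1)=\dots=Ay^d(t^d)\}.$$

This is a nonempty relatively open subset of a closed set in a Banach space, so Baire's theorem applies to it. To each of its points we attach the equation $E=[A,y^1]$.

For equations with operators in $\mathcal B$, pointwise convergence means convergence of $b$ and of every $Ae_i$. It is therefore metrizable, and $E$ depends continuously on the point of $\mathcal X$. By Lemma 2, each $F\in\mathcal D$ with operator in $\mathcal B$ has an open neighborhood $O_k(F)$ in this metric on which $\delta_{n_k(F)}(\cdot,F)<1/k$.

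Let $\mathcal X_{jk}$ consist of the points for which $E\in O_k(F)$ and the first inequality in (3) holds, for some such $F$ and some $m\ge k$. This set is open. We show that it is dense.

Take a point of $\mathcal X$ and a small $\gamma>0$. Since $A$ is compact, there is $m\ge k$ with $s_k\|Ah_m\|<\gamma^2$. As $A(y^j+s_kh_m-y^i)=s_kAh_m$, we can find $F=[A',p]\in\mathcal D$ with

$$\|A'-A\|<\gamma,\qquad \|p-y^j-s_kh_m\|<\gamma,\qquad \|A'(p-y^i)\|<\gamma^2\quad(i\le d).$$

For each $l$ choose indices $l<m_1<\dots<m_d$ with $|\langle h_{m_i},h_{m_{i'}}\rangle|<1/l$ for $i\ne i'$, and put $y_l^i=y^i+\gamma h_{m_i}$. The matrix $(\langle h_{m_i},y_l^{i'}\rangle)$ tends to $\gamma\kappa^2$ times the identity. Inverting it, we obtain for large $l$ vectors $\psi_l^i$ in the span of $h_{m_1},\dots,h_{m_d}$ that are biorthogonal to $y_l^1,\dots,y_l^d$ and satisfy

$$\psi_l^i\rightharpoonup0,\qquad \|\psi_l^i\|\to1/(\gamma\kappa).$$

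Define

$$A_lu=A'u+\sum_{i=1}^d\langle\psi_l^i,u\rangle\,A'(p-y_l^i).$$

Then $A_ly_l^i=A'p$ for every $i$, and $[A_l,y_l^1]\to F$ pointwise. Compactness of $A'$ gives $\limsup_l\|A_l-A'\|\le d\gamma/\kappa$.

Increase the $m_i$-th coordinate of each $t^i$ by $\gamma$, and replace $A$ by $A_l$. For small $\gamma$ and then large $l$, the resulting point lies in $\mathcal X_{jk}$, at distance $O(\gamma)$ from the given point. This proves density.

Any point of $\bigcap_{j,k}\mathcal X_{jk}$ now gives the required equation. If $d=1$, then $\mathcal X=\mathcal B\times\mathcal T$, and injectivity holds on a dense $G_\delta$. The condition $y^1(t)\notin Z$ also holds on a dense $G_\delta$, because the $h_m$ are not all parallel to any finite-dimensional subspace. We intersect with these two sets as well. ∎

## 3°. The best algorithm on a bounded set

Let $U$ be bounded. We measure the limiting error in three ways: to the set of solutions, to a single solution, and to the solution of least norm:

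$$\rho_1=\limsup_n\operatorname{dist}(u_n,U^*),\qquad \rho_2=\inf_{u\in U^*}\limsup_n\|u_n-u\|,\qquad \rho_3=\limsup_n\|u_n-u^*_{\min}\|.$$

Put $\Delta_i(U)=\inf_M\sup_J\mathbf E\rho_i$. The infimum is over all value methods, and the supremum is over all continuous convex functionals on $H$.

Let $R=\sup_{u\in U}\|u\|$ and $\operatorname{rad}U=\inf_{c\in H}\sup_{u\in U}\|u-c\|$. The Hausdorff measure of noncompactness $\chi(U)$ is the infimum of the radii for which finitely many balls cover $U$. Since $P_mU$ is totally bounded and $Q_mc\to0$ for each $c$, we have the familiar formula

$$\chi(U)=\lim_{m\to\infty}\ \sup_{u\in U}\|Q_mu\|.\tag{4}$$

Fix a dense sequence in $U$, and let $v_n$ have the least value of $J$ among its first $n$ terms. We consider two algorithms, one with a fixed index $m$ and one with a fixed point $c$:

$$\text{I. }\ u_n=v_n-\tfrac12Q_mv_n;\qquad\qquad \text{II. }\ u_n=\tfrac12(c+v_n).$$

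On a noncompact set, no method improves on these two families.

**Theorem 1.** *Let $U$ be bounded, closed and convex, with $0\in U$.*

*a) If $U$ is compact, a deterministic value method converges strongly to $u^*_{\min}$ for every continuous convex functional on $H$.*

*b) If $U$ is not compact, then*

$$\Delta_1(U)=\tfrac12\chi(U),\qquad \Delta_2(U)=\tfrac12\operatorname{rad}U,\qquad \Delta_3(U)=\tfrac12R.$$

*The lower bounds remain true for residual methods, with the supremum taken only over equations. For $\Delta_1$, injective equations suffice.*

*c) If $U$ is not compact, no residual method converges weakly to a solution almost surely on every equation.*

*Proof.* **Part a).** The functional is locally Lipschitz, hence Lipschitz on $U$. Evaluate it on a finite $n^{-2}$-net in $U$. Among the net points whose value exceeds the least value on the net by at most $1/n$, let $u_n$ have least norm. For large $n$, a net point nearest to $u^*_{\min}$ is among the candidates. So $J(u_n)\to J^*$ and $\limsup\|u_n\|\le\|u^*_{\min}\|$. Every limit point of $(u_n)$ is therefore $u^*_{\min}$.

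**Upper bounds in b).** Every weak limit point of $(v_n)$ lies in $U^*$. For algorithm I, along any subsequence with $v_n\rightharpoonup u$ we have $P_m(u_n-u)\to0$ and

$$\|Q_m(u_n-u)\|^2=\tfrac14\|Q_mv_n\|^2-\langle v_n-u,Q_mu\rangle=\tfrac14\|Q_mv_n\|^2+o(1).$$

Thus $\rho_1\le\frac12\sup_{w\in U}\|Q_mw\|$, and (4) gives $\Delta_1\le\chi(U)/2$.

For algorithm II, let $u$ be the projection of $c$ onto $U^*$. Then

$$\|u_n-u\|^2=\tfrac14\|v_n-c\|^2-\langle v_n-u,u-c\rangle,$$

and the last scalar product has a nonnegative lower limit. Hence $\limsup\|u_n-u\|\le\frac12\sup_{w\in U}\|w-c\|$. Optimizing over $c$ gives the bound for $\Delta_2$. The choice $c=0$ gives the bound for $\Delta_3$.

**Lower bounds in b).** Choose $q_m\in U$ with $\|Q_mq_m\|\to\chi(U)>0$. After passing to a subsequence, $q_m\rightharpoonup q\in U$, and $h_m=q_m-q$ satisfies $\|h_m\|\to\kappa\ge\chi(U)$.

Suppose that a residual method has $\mathbf E\rho_i\le\tau$ on the class in question. Projecting its outputs onto $U$ increases none of the errors, so assume that $u_n\in U$. By Lemma 2a), the same bound holds under $\Pi_E$ for each $E$ in the class.

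Write $\bar u_n(E)$ for the mean of $u_n$ under $\Pi_E$. For injective $F=[A,p]$ the three errors coincide, and the inequalities of Jensen and Fatou give

$$\limsup_n\|\bar u_n(F)-p\|\le\tau.\tag{5}$$

Let $\mathcal D$ consist of all regular equations. Choose $n=n_k(F)\ge k$ with $\|\bar u_n(F)-p\|<\tau+1/k$. Note that $\|\bar u_n(E)-\bar u_n(F)\|\le2R\,\delta_n(E,F)$. So for the equation $E$ of Lemma 3 and all $j,k$, there are $n,m\ge k$ with

$$\|\bar u_n(E)-y^j-s_kh_m\|\le\tau+(2R+2)/k.\tag{6}$$

For $\rho_1$, take $d=1$, $z^1=q$ and $s_k=1-\varepsilon$, where $0<\varepsilon<1$. The points required in Lemma 3 lie in the closed convex hull of $q$ and the $q_m$, hence in $U$. The equation $E$ is injective, so (5) applies to it with $p=y^1$. Comparison with (6) gives $2\tau\ge(1-\varepsilon)\kappa$. Hence $\tau\ge\chi(U)/2$.

For $\rho_2$ and $\rho_3$, take arbitrary $w^1,\dots,w^d\in U$ and put

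$$z^j=(1-\varepsilon)w^j+\varepsilon q,\qquad s_k=0.\tag{7}$$

Then $y^j(t)\in(1-\varepsilon)w^j+\varepsilon U\subseteq U$ and $\|y^j-w^j\|\le2R\varepsilon$. From (6),

$$\liminf_n\|\bar u_n(E)-w^j\|\le\tau+2R\varepsilon\qquad(j\le d).\tag{8}$$

In the case of $\rho_2$, choose measurably a point $c$ from a countable dense subset of $U^*$ so that $\limsup\|u_n-c\|\le\rho_2+\varepsilon$. Its mean $\bar c\in U$ under $\Pi_E$ satisfies $\limsup\|\bar u_n(E)-\bar c\|\le\tau+\varepsilon$. By (8), all the $w^j$ lie within $2\tau+(2R+1)\varepsilon$ of $\bar c$. So every finite subset of $U$ lies in a ball of this radius with center in $U$. By weak compactness, $U$ itself does. Letting $\varepsilon\to0$ gives $\operatorname{rad}U\le2\tau$.

In the case of $\rho_3$, take $w^1=0$ and any $w^2\in U$. The least-norm solution of $E$ has norm at most $\|y^1\|\le2R\varepsilon$, so $\limsup\|\bar u_n(E)\|\le\tau+2R\varepsilon$. By (8), $\|w^2\|\le2\tau+4R\varepsilon$. Hence $R\le2\tau$.

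**Part c).** Suppose that such a method exists. Take distinct $w^1,w^2\in U$ and put $e=w^1-w^2$. For every equation $F$ the numbers

$$\lambda_n(F)=\int\arctan\langle u_n,e\rangle\,d\Pi_F$$

converge. For regular $F=[A,p]$ the limit is $\arctan\langle p,e\rangle$. Choose $n_k(F)\ge k$ at which $\lambda_n(F)$ is within $1/k$ of this limit, and apply Lemma 3 with the data (7). Then both $\arctan\langle y^1,e\rangle$ and $\arctan\langle y^2,e\rangle$ are limit points of $\lambda_n(E)$. They are distinct for small $\varepsilon$, a contradiction. ∎

As an example, take the set of admissible controls treated in $^{(2)}$: vector functions in $L_2[0,T]$ with $\nu$ components, each bounded by $1$ in absolute value. The Rademacher functions show that $\chi(U)=\operatorname{rad}U=R=\sqrt{\nu T}$. All three optimal errors equal $\frac12\sqrt{\nu T}$, and all are attained by $u_n=v_n/2$. With a solver of guaranteed accuracy, the algorithm of $^{(2)}$ makes all three errors zero. Its hypothesis therefore cannot be replaced by any processing of exact values.

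## 4°. On equations of the first kind without the adjoint operator

On a bounded set, a minimizing sequence for an injective equation at least converges weakly. Without a bound on the solution, even this is lost.

**Theorem 2.** *Let $U=H$.*

*a) For every residual method and every $\theta>0$, there is an injective equation on which the probability of weak convergence to the solution is less than $\theta$.*

*b) Fix an integer $K$. Suppose that a deterministic residual method may also request $A^*\eta$, for vectors $\eta\in\ell_2$ of its choice, at most $K$ times in all. Then on some injective equation it does not converge weakly to the solution.*

*Proof.* **Part a).** Suppose that the probability is always at least $\theta$. By Lemma 2a), the same is true under $\Pi_F$ for injective $F$. Let $\mathcal D_i$ be the set of regular $F$ with

$$\Pi_F\{\sup_n\|u_n\|=\infty\}\ge i\theta.$$

We show that every $\mathcal D_i$ is dense in $\mathcal L\times H$, which is absurd for $i>1/\theta$. The case $i=0$ is already known.

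Assume that $\mathcal D_i$ is dense, and let $F=[A,p]\in\mathcal D_i$. Unboundedness and weak convergence to $p$ are disjoint events, and each implies $\sup\|u_n\|>\|p\|-1$. So we can choose $n_k(F)$ with

$$\Pi_F\Big\{\max_{n\le n_k(F)}\|u_n\|>\|p\|-1\Big\}\ge(i+1)\theta-1/k.$$

Apply Lemma 3 with $\mathcal D=\mathcal D_i$, $d=1$, $h_m=e_m$ and $s_k=k$. By (3), the resulting regular equation $E$ satisfies

$$\Pi_E\{\sup_n\|u_n\|>k-\|y^1\|-2\}\ge(i+1)\theta-2/k\qquad\text{for all }k.$$

Thus $E\in\mathcal D_{i+1}$. Its operator lies in an arbitrary prescribed ball, and its solution lies within an arbitrary $\varepsilon$ of an arbitrary $z^1$. Hence $\mathcal D_{i+1}$ is dense.

**Part b).** Suppose that the method always converges weakly to the solution. Call a finite initial run on an injective equation *undecided* if the solution is outside the linear span of the points queried so far. Such runs exist, for example the empty run on an equation with nonzero solution.

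Choose an undecided run, on an equation $[A_0,p_0]$, with the largest possible number of adjoint requests. Let $V$ be the span of its points and $Y$ the span of its vectors $\eta$. Put

$$H_0=V+\mathbb Rp_0+A_0^*Y,\qquad H_1=H_0^\perp.$$

Write $H_0=V'\oplus\mathbb Rp_0$ with $V\subseteq V'$. Take a linear isometry $S$ of $\ell_2$ into the orthogonal complement of $Y+A_0H_0$.

Given any injective equation $Bw=c$ in $H_1$, with solution $p_1$, define

$$A(v+\lambda p_0+w)=A_0(v+\lambda p_0)+S(Bw-\lambda c),\qquad v\in V',\ \lambda\in\mathbb R,\ w\in H_1.$$

The two terms on the right are orthogonal, so $A\in\mathcal L$ is injective. Moreover,

$$A(p_0+p_1)=A_0p_0,\qquad A=A_0\ \text{on }V,\qquad A^*=A_0^*\ \text{on }Y.$$

On $[A,p_0+p_1]$ the method therefore begins with the chosen run. Each later residual can be computed from two residuals of $Bw=c$.

By maximality, the method makes no further adjoint request while the run remains undecided. If the run ceases to be undecided, we detect this because $A_0p_0$ lies in the span of the known vectors $Ax_i$. We then compute the solution exactly and output it from that moment on.

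Projecting the outputs onto $H_1$ gives a residual method that converges weakly to the solution of every injective equation in $H_1$. This contradicts a). ∎

Both theorems concern methods required to work for arbitrary Hilbert–Schmidt operators. They do not exclude convergence on narrower classes, for instance when bounds on $\|AQ_n\|$ tending to zero are given in advance.

## 5°. On the use of one gradient in the regularization algorithm

Now let $J$ be a convex continuous polynomial on $H$, that is, a convex functional that is a finite sum of bounded multilinear forms evaluated on the diagonal. Its degree need not be known, and $U$ may be unbounded.

Take independent copies $\xi_0,\xi_1,\dots$ of a centered Gaussian vector whose support is $H$. Besides values of $J$, the algorithm receives the single number

$$\beta=\|\nabla J(\xi_0)\|.$$

Estimating a truncation error by a random probe is familiar in numerical linear algebra $^{(11)}$. Taking least-norm points of outer approximations is also a known device (see, for example, $^{(12)}$). The point here is that a single probe eventually controls all the truncations the algorithm makes.

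By convexity, each partial derivative of $J$ lies between its left and right difference quotients, and both quotients tend to it. So finitely many values determine $P_n\nabla J(x)$ to any guaranteed accuracy. The $k$-th step consists of three operations.

I. Find $n_k$ such that

$$\|Q_{n_k}\nabla J(\xi_0)\|^2=\beta^2-\|P_{n_k}\nabla J(\xi_0)\|^2<2^{-k}.$$

To do so, compute this difference to within $2^{-k-2}$ for $n=1,2,\dots$, and stop when the computed number is below $2^{-k-1}$.

II. For $1\le i\le k$, compute vectors $g_{ik}$ with $\|g_{ik}-P_{n_k}\nabla J(\xi_i)\|\le k^{-3}$.

III. With $v_k$ as in 3°, let $u_k$ be the element of least norm in

$$C_k=\{u\in U:\ J(\xi_i)+\langle g_{ik},u-\xi_i\rangle\le J(v_k)+1/k,\ \ 1\le i\le k\}.$$

If $C_k$ is empty, put $u_k=0$.

**Theorem 3.** *Let $J$ be a convex continuous polynomial on $H$, and suppose that $U^*\ne\emptyset$. Then, with probability one:*

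1. *$\|u_k\|\le\|u^*_{\min}\|$ for all sufficiently large $k$;*
2. *$u_k\to u^*_{\min}$ strongly in $H$.*

*Proof.* We use the Carbery–Wright inequality ($^{(13)}$, Theorem 8). It states that there is an absolute constant $C$ such that, for every finite-dimensional Gaussian vector $\xi$, every real polynomial $\Phi$ of degree at most $N$, $N\ge1$, and every $t>0$,

$$\mathbf P\{|\Phi(\xi)|<t\,\mathbf E|\Phi(\xi)|\}\le CNt^{1/N}.\tag{9}$$

The inequality extends to continuous polynomials on $H$, because $\Phi(P_m\xi)\to\Phi(\xi)$ almost surely and in the mean.

The polynomials $\Phi_n(x)=\|Q_n\nabla J(x)\|^2$ have a common degree bound $N$ and decrease pointwise to zero. So their means $\mu_n=\mathbf E\Phi_n(\xi_0)$ decrease to zero. Let $m_k$ be the least $n\geq1$ with $\mu_n\le k^{-7}$. This number is not random. If $n_k<m_k$, then

$$\Phi_{m_k-1}(\xi_0)\le\Phi_{n_k}(\xi_0)<2^{-k}<2^{-k}k^7\mu_{m_k-1}.$$

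By (9), this has probability at most $CN(2^{-k}k^7)^{1/N}$. These bounds are summable, so almost surely $n_k\ge m_k$ for all large $k$. Furthermore,

$$\mathbf E\sum_kk^4\sum_{i=1}^k\Phi_{m_k}(\xi_i)\le\sum_kk^{-2}<\infty.$$

Consequently, almost surely,

$$\max_{1\le i\le k}\|g_{ik}-\nabla J(\xi_i)\|=o(k^{-2}).\tag{10}$$

Almost surely we also have $\max_{i\le k}\|\xi_i\|=O(k)$, and the $\xi_i$ are dense in $H$. Fix an outcome with all these properties.

By convexity and (10), uniformly in $i\le k$,

$$J(\xi_i)+\langle g_{ik},u^*_{\min}-\xi_i\rangle\le J^*+o(1/k).$$

Thus $u^*_{\min}\in C_k$ for large $k$, which proves assertion 1.

Let $u\in U$ be a weak limit point of $(u_k)$. Since $J(v_k)\to J^*$, the definition of $C_k$ and (10) give

$$J(\xi_i)+\langle\nabla J(\xi_i),u-\xi_i\rangle\le J^*\qquad\text{for every }i\geq1.$$

Letting $\xi_i\to u$ along a subsequence, we obtain $J(u)\le J^*$. By assertion 1, $\|u\|\le\|u^*_{\min}\|$, so $u=u^*_{\min}$. Therefore $u_k\rightharpoonup u^*_{\min}$. Together with assertion 1, this gives strong convergence. ∎

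The theorem is proved only for polynomials, and it gives no rate of convergence. For an equation, $\beta=2\|A^*(A\xi_0-b)\|$. Theorems 2 and 3 therefore determine how many applications of the adjoint are needed to solve all injective Hilbert–Schmidt equations. A randomized method needs exactly one, and for a deterministic method no fixed number is enough.
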